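# Boolean entropy under free convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask what the Boolean entropy $\Gamma(\mu)=\int\log|x|\,d\mu(x)$, introduced by Pan, says about sums of *free* random variables. All laws considered are compactly supported. Moving the origin through the quantiles of a law turns $\Gamma$ into a function on $(0,1)$, whose integral is the free entropy. We prove that free convolution preserves the pointwise order of these functions, while classical and Boolean convolution do not. Consequently, when the Boolean entropies and sign probabilities of the summands are prescribed, two-point laws minimize the free entropy of a free sum. For two summands with median zero, this gives the sharp bounds $\Sigma(a+b)\ge\frac12(\Gamma(a)+\Gamma(b))$ and $\Delta(a+b-z)\ge\sqrt{\Delta(a)\Delta(b)}$ for all $z\in\mathbb C$, where $\Delta$ is the Fuglede–Kadison determinant. For symmetric laws, we also compare the Boolean and free central limit theorems at each step, and show that the Bercovici–Pata bijection satisfies $\Sigma(\mathbb B(\mu))\ge\Gamma(\mu)-\frac14$.

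**Contents.** 1. Introduction. 2. The profile as a conformal image. 3. Comparison under free convolution. 4. A proof of Theorem 1.4. Appendix A. Transforms and subordination.

## 1. Introduction

### 1.1. Background

Let $\mathcal P_c$ be the set of compactly supported probability measures on $\mathbb R$. We write $D_r$ for dilation by $r>0$ and $\sigma_v$ for the centered semicircle law of variance $v$. We put $\mathrm b=\frac12(\delta_{-1}+\delta_1)$ and $\mathrm b_r=D_r\mathrm b$. Free and Boolean convolution are denoted by $\boxplus$ and $\uplus$. A functional of a bounded self-adjoint variable means that functional of its law.

**Boolean entropy.** Pan [11] derived the functional
$$\Gamma(\mu)=\int\log|x|\,d\mu(x)$$
from the large deviations of two asymptotically Boolean independent matrix models. One of them is a GUE matrix with most eigenvalues pinned at the origin. Pan proved that
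$$\gamma_\mu(n)=\Gamma\big(D_{1/\sqrt n}\,\mu^{\uplus n}\big)$$
is non-decreasing in $n$. Cébron and Pan [7] then obtained an entropy power inequality for symmetric Boolean independent variables. Subset-sum refinements and an entropic Boolean central limit theorem followed in [12]. The sums in these results are Boolean sums.

**Free entropy of a sum.** Up to an additive constant, Voiculescu's free entropy [18] is
$$\Sigma(\mu)=\iint\log|x-y|\,d\mu(x)\,d\mu(y).$$
The standard sharp lower bound for a free sum is the inequality of Szarek and Voiculescu [17],
$$e^{2\Sigma(\mu\boxplus\nu)}\ge e^{2\Sigma(\mu)}+e^{2\Sigma(\nu)}.\tag{1.1}$$
See [13] for a subset-sum version and [10] for a version for polynomials. The right-hand side of (1.1) vanishes as soon as both laws have an atom. Yet $\Sigma(\mathrm b\boxplus\mathrm b)=0$, so free convolution can create entropy which (1.1) does not detect.

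The rate function in [11, Section 3.3] contains both $\Gamma$ and $\Sigma$, and $\Gamma$ is finite on many atomic laws. This suggests our question: *do the Boolean entropies of the summands control the entropy of a free sum, and which summands are extremal?*

### 1.2. The entropy profile

The Boolean entropy depends on the point at which the eigenvalues are pinned. If $a$ has law $\mu$ and $c\in\mathbb R$, then $\Gamma(a-c)=U_\mu(c)$, where
$$U_\mu(z)=\int\log|z-x|\,d\mu(x),\qquad z\in\mathbb C.$$
In a tracial von Neumann algebra, $e^{U_\mu(z)}$ is the Fuglede–Kadison determinant $\Delta(a-z)$.

To compare two laws, we label the origin $c$ by the proportion of mass to its right. For $p\in(0,1)$, consider the nonempty compact interval
$$Q_\mu(p)=\{c\in\mathbb R:\ \mu((c,\infty))\le p\le\mu([c,\infty))\}.$$

**Definition 1.1.** The *Boolean entropy profile* of $\mu\in\mathcal P_c$ is
$$\Gamma_\mu(p)=\max_{c\in Q_\mu(p)}U_\mu(c)\in[-\infty,\infty),\qquad 0<p<1.$$
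We write $\mu\succeq\mu'$ if $\Gamma_\mu(p)\ge\Gamma_{\mu'}(p)$ for every $p\in(0,1)$.

The maximum exists because $U_\mu$ is upper semicontinuous. The profile is bounded above and invariant under translation, and $D_r$ adds $\log r$ to it. If $0$ is a median of $\mu$, then $\Gamma_\mu(\frac12)\ge\Gamma(\mu)$.

For all but countably many $p$, the set $Q_\mu(p)$ is a single point, and this point has law $\mu$ when $p$ is uniform. Hence free entropy is an average of Boolean entropies:
$$\Sigma(\mu)=\int_0^1\Gamma_\mu(p)\,dp.\tag{1.2}$$
We will also see in Lemma 2.1 that
$$\inf_{z\in\mathbb C}U_\mu(z)=\inf_{0<p<1}\Gamma_\mu(p).\tag{1.3}$$
Both quantities are therefore monotone for $\succeq$.

### 1.3. Main results

Our first result is a comparison principle. It requires neither symmetry nor regularity.

**Theorem 1.2.** *Let $\mu,\mu',\nu\in\mathcal P_c$. If $\mu\succeq\mu'$, then*
$$\mu\boxplus\nu\succeq\mu'\boxplus\nu.$$
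*In particular, $\Sigma(\mu\boxplus\nu)\ge\Sigma(\mu'\boxplus\nu)$. The two convolutions have the same profile only if $\mu$ is a translate of $\mu'$.*

This solves the extremal problem. Let $H(p)=-p\log p-(1-p)\log(1-p)$. Put $\kappa_2=\kappa'_2=0$ and, for $n\ge3$,
$$\kappa_n=\frac12\log(n-1)+\frac{(n-2)^2}{4}\log\Big(1-\frac1{(n-1)^2}\Big),\qquad \kappa'_n=\frac12\log\frac{(n-1)^{n-1}}{n^{n-2}}.$$

**Theorem 1.3.** *Let $\mu_1,\dots,\mu_n\in\mathcal P_c$ and $\tau=\mu_1\boxplus\cdots\boxplus\mu_n$.*

*(a) Assume that $\Gamma(\mu_i)>-\infty$ and $p_i=\mu_i((0,\infty))\in(0,1)$ for every $i$. Set*
$$\beta_i=p_i\,\delta_{\ell_ip_i}+(1-p_i)\,\delta_{-\ell_i(1-p_i)},\qquad \ell_i=e^{\Gamma(\mu_i)+H(p_i)}.$$
*Then $\beta_i$ has the same Boolean entropy and sign probabilities as $\mu_i$, and for every $\nu\in\mathcal P_c$,*
$$\tau\boxplus\nu\succeq\beta_1\boxplus\cdots\boxplus\beta_n\boxplus\nu.$$

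*(b) If $n\ge2$, then, with no further assumption,*
$$\Sigma(\tau)\ge\frac1n\sum_{i=1}^n\Gamma_{\mu_i}(\tfrac12)+\kappa_n,\qquad \inf_{z\in\mathbb C}U_\tau(z)\ge\frac1n\sum_{i=1}^n\Gamma_{\mu_i}(\tfrac12)+\kappa'_n.$$
*Both are equalities when all the $\mu_i$ equal $\mathrm b_r$.*

For example, if $a,b$ are free, bounded and self-adjoint, and both have $0$ as a median, then
$$\Sigma(a+b)\ge\frac{\Gamma(a)+\Gamma(b)}2,\qquad \Delta(a+b-z)\ge\sqrt{\Delta(a)\Delta(b)}\quad\text{for all }z\in\mathbb C.$$
The second inequality includes the points of the spectrum of $a+b$.

For identically distributed symmetric summands, $\Gamma(\mu)$ can be replaced by $\gamma_\mu(n)$. This improves the bound, by the monotonicity theorem of [11]. Let $\mathbb B$ be the Boolean-to-free Bercovici–Pata bijection [3], so that the free cumulants of $\mathbb B(\mu)$ are the Boolean cumulants of $\mu$.

**Theorem 1.4.** *Let $\mu\in\mathcal P_c$ be symmetric, with $\Gamma(\mu)>-\infty$.*

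*(a) For every integer $n\ge2$, we have $\mu^{\boxplus n}\succeq\mathrm b_r^{\boxplus n}$ with $r=e^{\gamma_\mu(n)}$. In particular,*
$$\Sigma(\mu^{\boxplus n})-\Sigma(\mathrm b^{\boxplus n})\ \ge\ \Gamma(\mu^{\uplus n})-\Gamma(\mathrm b^{\uplus n}).$$

*(b) We have $\mathbb B(\mu)\succeq\sigma_v$ with $v=e^{2\Gamma(\mu)}$. In particular,*
$$\Sigma(\mathbb B(\mu))\ge\Gamma(\mu)-\tfrac14,\qquad \inf_{z\in\mathbb C}U_{\mathbb B(\mu)}(z)\ge\Gamma(\mu)-\tfrac12.$$

*All these bounds are attained when $\mu$ is a dilation of $\mathrm b$.*

The map $\mathbb B$ preserves variance. For symmetric $\mu$ of variance one, part (b) thus says that $\mathbb B$ does not increase the entropy gap to the central limit law:
$$\Sigma(\sigma_1)-\Sigma(\mathbb B(\mu))\le\Gamma(\mathrm b)-\Gamma(\mu).$$

**Remark 1.5.** Theorem 1.2 fails for the other two universal independences. Point masses have profile $-\infty$, so $\mathrm b\succeq\delta_0$ and $\delta_1\succeq\delta_0$. However, each of $\mathrm b*\mathrm b$ and $\delta_1\uplus\mathrm b$ has an atom at its unique median. Their profiles at $\frac12$ equal $-\infty$, whereas $\Gamma_{\mathrm b}(\frac12)=0$.

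Also, symmetry cannot be weakened to centering in Theorem 1.4(b). For $0<\lambda<1$, the law with self-energy $\lambda/(z-1)$ is centered and has finite Boolean entropy. Its image under $\mathbb B$ is a centered free Poisson law of rate $\lambda$, which has an atom.

**Related work.** Free convolution is known to preserve the stochastic order [4] and the convex orders of all degrees [14]. These orders do not control entropy. For instance, $\mathrm b_2$ dominates $\sigma_1$ in convex order, but $\Sigma(\mathrm b_2)=-\infty$. Variational formulas for $U_{\mu\boxplus\nu}$ at real points beyond the support are given in [1, 8].

We use the classical representation of logarithmic potentials by conformal maps onto comb domains, together with approximation by finitely many slits. Both are explained in the survey of Eremenko and Yuditskii [9]. For real-rooted polynomials, the slits record the critical values. The closest analogue of Theorem 1.2 known to us belongs to that setting: Bojanov and Rahman [6] studied the monotone dependence of the derivatives of an oscillating polynomial on its local extrema. Our main observation is that subordination transports a Loewner evolution of the domain of a summand to a Loewner evolution of the domain of the free sum.

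**Organization of the paper.** Section 2 identifies the profile with the boundary of a domain and constructs flows that change one of its values at a time. Section 3 transports these flows through free convolution and proves Theorems 1.2 and 1.3. Section 4 treats Theorem 1.4. The standard facts we quote are collected in Appendix A.

## 2. The profile as a conformal image

### 2.1. The domain of a law

For $\mu\in\mathcal P_c$ and $z$ in the upper half-plane $\mathbb C^+$, put
$$L_\mu(z)=\int\log(z-x)\,d\mu(x),\qquad G_\mu=L_\mu',\qquad F_\mu=1/G_\mu,\qquad K_\mu(z)=z-F_\mu(z).$$
All logarithms are principal. Define
$$\Omega_\mu=\{u+i\pi p:\ 0<p<1,\ u>\Gamma_\mu(p)\}.$$
Thus $\mu\succeq\mu'$ if and only if $\Omega_\mu\subset\Omega_{\mu'}$. We prove the form of the comb representation that we need.

**Lemma 2.1.** *The map $L_\mu$ is a conformal bijection from $\mathbb C^+$ onto $\Omega_\mu$. Moreover, (1.3) holds, and the profile determines $\mu$ up to translation.*

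*Proof.* Fix $p\in(0,1)$. Since $\Im G_\mu<0$, the function $x\mapsto\Im L_\mu(x+iy)$ decreases strictly from $\pi$ to $0$ for each $y>0$. The level set $\{\Im L_\mu=\pi p\}$ is therefore a smooth curve $z(y)=x(y)+iy$, $y>0$.

The derivative $d=\frac{d}{dy}L_\mu(z(y))$ is real, and $z'(y)=d\cdot F_\mu(z(y))$. Taking imaginary parts gives $d=1/\Im F_\mu(z(y))>0$. Also $U_\mu(z(y))\ge\log y$. Hence $L_\mu$ maps the curve bijectively onto $(h,\infty)+i\pi p$, where $h=\lim_{y\downarrow0}U_\mu(z(y))$. We must show that $h=\Gamma_\mu(p)$.

As $y\downarrow0$, the point $x(y)$ stays bounded, since otherwise $\Im L_\mu$ would approach $0$ or $\pi$. By Fatou's lemma, every limit point $c$ of $x(y)$ belongs to $Q_\mu(p)$. Upper semicontinuity gives $h\le U_\mu(c)\le\Gamma_\mu(p)$.

Conversely, let $c\in Q_\mu(p)$ with $U_\mu(c)>-\infty$, and translate so that $c=0$. Then $\mu(\{0\})=0$ and $\mu((0,\infty))=p$. For $z\in\mathbb C^+$ and $t\in\mathbb R$,
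$$\frac{d}{dt}\,\Im\Big(z\,\overline{\log(1+tz)}\Big)=\frac{t\,|z|^2\,\Im z}{|1+tz|^2},$$
so $\Im\big(z\,\overline{\log(1+tz)}\big)\ge0$. Take $z=z(y)$ and $t=-1/x$, and integrate against $\mu$. Since
$$\log(1-z/x)=\log(z-x)-\log|x|-i\pi\mathbf 1_{x>0},$$
we obtain $y\,(U_\mu(z(y))-U_\mu(0))\ge0$. This proves $h\ge\Gamma_\mu(p)$.

It follows that $U_\mu\ge\inf_p\Gamma_\mu(p)$ on $\mathbb C^+$. This extends to the lower half-plane by conjugation, and to $\mathbb R$ by monotone convergence. Each $\Gamma_\mu(p)$ is a value of $U_\mu$, so (1.3) follows.

Finally, suppose that $\Omega_\mu=\Omega_{\mu'}$. Then $\phi=L_{\mu'}^{-1}\circ L_\mu$ is an automorphism of $\mathbb C^+$. The identity $U_{\mu'}\circ\phi=U_\mu$ gives $|\phi(z)|/|z|\to1$ at infinity. Thus $\phi$ is a real translation, and $\mu'$ is a translate of $\mu$. $\square$

For laws in $\mathcal P_c$, write $\mu_k\Rightarrow\mu$ for weak convergence with bounded second moments. The next lemma is a case of Carathéodory's kernel theorem.

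**Lemma 2.2.** *Suppose that $\mu_k\Rightarrow\mu$. A point belongs to $\Omega_\mu$ if and only if one of its neighborhoods is contained in $\Omega_{\mu_k}$ for all large $k$. Consequently, if also $\mu_k'\Rightarrow\mu'$ and $\mu_k\succeq\mu_k'$ for all $k$, then $\mu\succeq\mu'$.*

*Proof.* We have $L_{\mu_k}\to L_\mu$ locally uniformly. By Rouché's theorem, each point of $\Omega_\mu$ has a neighborhood as required, on which $L_{\mu_k}^{-1}\to L_\mu^{-1}$.

Conversely, suppose that an open disc $B$ lies in $\Omega_{\mu_k}$ for all large $k$. So does the connected open set $S=B+[0,\infty)$. This set meets $\Omega_\mu$, because $\Gamma_\mu$ is bounded above. The maps $L_{\mu_k}^{-1}:S\to\mathbb C^+$ form a normal family. Any limit $g$ agrees with $L_\mu^{-1}$ on $S\cap\Omega_\mu$, so it is nonconstant and takes values in $\mathbb C^+$. Passing to the limit gives $L_\mu\circ g=\mathrm{id}$ on $S$, whence $B\subset\Omega_\mu$.

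The last assertion follows by applying this criterion to $\Omega_{\mu_k}\subset\Omega_{\mu'_k}$. $\square$

### 2.2. Finitely supported laws

Let $\mu=\sum_{i=1}^mw_i\delta_{x_i}$, with $m\ge2$, $w_i>0$ and $x_1<\dots<x_m$. On each gap $(x_j,x_{j+1})$, the function $U_\mu$ has negative second derivative and tends to $-\infty$ at the endpoints. Let $c_j$ be its maximizer there, and put
$$h_j=U_\mu(c_j),\qquad \lambda_j=\Big(\sum_i\frac{w_i}{(x_i-c_j)^2}\Big)^{-1}.$$
These are smooth functions of the $x_i$, and
$$\sum_i\frac{w_i}{x_i-c_j}=0.\tag{2.1}$$
The profile equals $h_j$ at $p=w_{j+1}+\dots+w_m$. It equals $-\infty$ at every other $p$, since $Q_\mu(p)$ then consists of one atom.

**Lemma 2.3.** *Fix the weights and an index $j<m$. The system*
$$\dot x_i=\frac{\lambda_j}{x_i-c_j},\qquad 1\le i\le m,\tag{2.2}$$
*has a solution for all $s\in\mathbb R$, with the atoms remaining distinct. Along it, $\dot h_j=1$ and $\dot h_k=0$ for $k\ne j$. The corresponding laws satisfy*
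$$\partial_sL_{\mu_s}(w)=G_{\mu_s}(w)\cdot\frac{-\lambda_j}{w-c_j}.\tag{2.3}$$

*Proof.* Since $\lambda_j\le(x_i-c_j)^2/w_i$ for every $i$, we have, for $i<l$,
$$\Big|\frac d{ds}\log(x_l-x_i)\Big|=\frac{\lambda_j}{|x_i-c_j|\,|x_l-c_j|}\le\frac1{\sqrt{w_iw_l}}.$$
On bounded time intervals, the distances between atoms thus stay in a compact subset of $(0,\infty)$. The velocities depend only on these distances, so the solution is global.

As $c_k$ is a critical point of $U_\mu$,
$$\dot h_k=\lambda_j\sum_i\frac{w_i}{(x_i-c_j)(x_i-c_k)}.$$
This is $1$ for $k=j$. For $k\ne j$ it vanishes, by partial fractions and (2.1). Likewise,
$$\partial_sL_{\mu_s}(w)=-\frac{\lambda_j}{w-c_j}\sum_iw_i\Big(\frac1{x_i-c_j}+\frac1{w-x_i}\Big),$$
and (2.1) gives (2.3). $\square$

Running these flows in turn, we can give $h_1,\dots,h_{m-1}$ arbitrary real values. Hence every function on $(0,1)$ that is real on a nonempty finite set $P$, and $-\infty$ elsewhere, is the profile of a unique centered law. This law is finitely supported, and its weights depend only on $P$.

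**Lemma 2.4.** *Let $\mu,\mu'\in\mathcal P_c$ be centered, with $\mu\succeq\mu'$. There are finitely supported laws $\mu_k\Rightarrow\mu$ and $\mu_k'\Rightarrow\mu'$, with uniformly bounded supports, such that $\mu_k\succeq\mu_k'$ and the two laws have the same ordered list of at least two weights.*

*Proof.* Let $E$ and $E'$ be the complements of $\Omega_\mu$ and $\Omega_{\mu'}$ in the strip $\{0<\Im\zeta<\pi\}$. Choose a countable dense subset of each. Let $P_1\subset P_2\subset\cdots$ be nonempty finite subsets of $(0,1)$ whose union contains $\Im\zeta/\pi$ for every chosen point $\zeta$.

Let $\mu_k$ be the centered law with profile $\max(\Gamma_\mu,-k)$ on $P_k$ and $-\infty$ elsewhere. Define $\mu_k'$ in the same way from $\mu'$. The assertions about order and weights are clear.

Put $C=\max(0,\sup\Gamma_\mu)$. Then $U_{\mu_k}\le C$ on the convex hull $I_k$ of the support of $\mu_k$. The arcsine law of $I_k$ has potential $\log(|I_k|/4)$ on $I_k$. Integrating $U_{\mu_k}$ against it gives $|I_k|\le4e^C$. The laws are centered, so their supports are uniformly bounded.

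Let $\tilde\mu$ be a subsequential limit of $(\mu_k)$. Every closed disc in $\Omega_\mu$ lies in $\Omega_{\mu_k}$ for large $k$. On the other hand, every neighborhood of a point of $E$ contains a chosen point of $E$, which lies outside $\Omega_{\mu_k}$ for all large $k$. Lemma 2.2 gives $\Omega_{\tilde\mu}=\Omega_\mu$, and Lemma 2.1 gives $\tilde\mu=\mu$. The same argument applies to $\mu_k'$. $\square$

## 3. Comparison under free convolution

### 3.1. Proving Theorem 1.2

The main step is the following transport principle. We allow $n$ copies of the moving law, because Section 4 needs this case. Put
$$W_n(\mu)=\{w\in\mathbb C^+:\ \Im\big(w+(n-1)K_\mu(w)\big)>0\}.$$

**Proposition 3.1.** *Let $n\ge1$ and $\nu\in\mathcal P_c$. Let $(\mu_s)_{0\le s\le T}$ be a family in $\mathcal P_c$ such that $L_{\mu_s}(w)$ is smooth in $(s,w)$, and write*
$$\partial_sL_{\mu_s}(w)=G_{\mu_s}(w)\,N_s(w).$$
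*Assume that $N$ is bounded on $[0,T]\times\{\Im w\ge\eta\}$ for every $\eta>0$, and that $\Im N_s\ge0$ on $W_n(\mu_s)$. Then*
$$\mu_T^{\boxplus n}\boxplus\nu\succeq\mu_0^{\boxplus n}\boxplus\nu.$$

*Proof.* Put $\tau_s=\mu_s^{\boxplus n}\boxplus\nu$.

**Step 1: Smoothness of the subordination functions.** By Theorem A.2, there are analytic self-maps $\omega_s,\tilde\omega_s$ of $\mathbb C^+$ with
$$F_{\mu_s}\circ\omega_s=F_\nu\circ\tilde\omega_s=F_{\tau_s},\qquad n\omega_s(z)+\tilde\omega_s(z)-nF_{\tau_s}(z)=z.\tag{3.1}$$
It follows that $\tilde\omega_s=z-nK_{\mu_s}(\omega_s)$, and that $\omega_s(z)$ is a fixed point of
$$f(w)=z-(n-1)K_{\mu_s}(w)-K_\nu\big(z-nK_{\mu_s}(w)\big).$$
Since $\Im K\le0$ on $\mathbb C^+$, we deduce
$$\Im\omega_s(z)\ge\Im z,\qquad \omega_s(z)\in W_n(\mu_s).\tag{3.2}$$

The map $f$ sends $\mathbb C^+$ into $\{\Im w\ge\Im z\}$, so it is not an automorphism. By Schwarz's lemma, its fixed point is unique and satisfies $|f'|<1$. The implicit function theorem shows that $\omega_s(z)$ is smooth in $(s,z)$. The same then holds for $\tilde\omega_s$ and $F_{\tau_s}$.

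**Step 2: The evolution of the sum.** We have
$$L_{\tau_s}=n\,L_{\mu_s}\circ\omega_s+L_\nu\circ\tilde\omega_s-n\log F_{\tau_s}.\tag{3.3}$$
Indeed, both sides have $z$-derivative $G_{\tau_s}$, by (3.1). Their difference tends to zero along $z=iy$ as $y\to\infty$, because $\omega_s$, $\tilde\omega_s$ and $F_{\tau_s}$ are all $z+O(1)$ there.

Now differentiate (3.3) in $s$. The terms arising from the inner functions add up to
$$G_{\tau_s}\,\partial_s(n\omega_s+\tilde\omega_s-nF_{\tau_s})=0.$$
What remains is
$$\partial_sL_{\tau_s}(z)=n\,N_s(\omega_s(z))\,\partial_zL_{\tau_s}(z).\tag{3.4}$$
By (3.2), the coefficient $nN_s\circ\omega_s$ has nonnegative imaginary part on all of $\mathbb C^+$.

**Step 3: Inclusion of the domains.** Fix $z\in\mathbb C^+$ and solve, backward from time $T$,
$$\dot z(s)=-n\,N_s(\omega_s(z(s))),\qquad z(T)=z.$$
For $s\le T$ we have $\Im z(s)\ge\Im z$. By (3.2) and the bound on $N$, the velocity is bounded. The solution therefore exists on $[0,T]$.

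By (3.4), the value $L_{\tau_s}(z(s))$ is constant. Hence $L_{\tau_T}(z)=L_{\tau_0}(z(0))$, and Lemma 2.1 gives $\Omega_{\tau_T}\subset\Omega_{\tau_0}$. $\square$

*Proof of Theorem 1.2.* Suppose first that $\mu$ and $\mu'$ are finitely supported, with the same ordered list of $m\ge2$ weights. Starting from $\mu'$, run the flow (2.2) for time $h_j(\mu)-h_j(\mu')\ge0$, successively for $j=1,\dots,m-1$. By Lemmas 2.3 and 2.1, we arrive at a translate of $\mu$.

Along each flow, (2.3) gives $N_s(w)=-\lambda_j/(w-c_j)$. This function has positive imaginary part and modulus at most $\lambda_j/\Im w$. Proposition 3.1 with $n=1$ yields $\mu\boxplus\nu\succeq\mu'\boxplus\nu$.

In general, we may center $\mu$ and $\mu'$ and take the approximations of Lemma 2.4. We have just shown that $\mu_k\boxplus\nu\succeq\mu'_k\boxplus\nu$. These laws have uniformly bounded supports, and their moments converge to those of $\mu\boxplus\nu$ and $\mu'\boxplus\nu$. Lemma 2.2 gives the comparison, and (1.2) gives the entropy inequality.

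If the two convolutions have equal profiles, they are translates of one another, by Lemma 2.1. Additivity of free cumulants then shows the same for $\mu$ and $\mu'$. $\square$

### 3.2. Proving Theorem 1.3

*Proof of (a).* Direct computation gives
$$\Gamma(\beta_i)=\log\ell_i-H(p_i)=\Gamma(\mu_i),\qquad \int\frac{d\beta_i(x)}x=0.$$
Thus $0$ maximizes $U_{\beta_i}$ between the two atoms. The profile of $\beta_i$ equals $\Gamma(\mu_i)$ at $p_i$, and $-\infty$ elsewhere. Since $0\in Q_{\mu_i}(p_i)$, we have $\mu_i\succeq\beta_i$. Apply Theorem 1.2 to one summand at a time. $\square$

*Proof of (b).* We may assume that every $\Gamma_{\mu_i}(\frac12)$ is finite. Put $r_i=\exp\Gamma_{\mu_i}(\frac12)$ and $r=(r_1\cdots r_n)^{1/n}$. Then $\mu_i\succeq\mathrm b_{r_i}$, so Theorem 1.2 gives $\tau\succeq\mathrm b_{r_1}\boxplus\cdots\boxplus\mathrm b_{r_n}$.

**Step 1: Two Rademacher summands.** Let $\varepsilon_1,\varepsilon_2$ be free self-adjoint unitaries of law $\mathrm b$. Then $v=\varepsilon_1\varepsilon_2$ is a Haar unitary, and
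$$(s\varepsilon_1+t\varepsilon_2)^2=s^2+t^2+st(v+v^*).$$
Hence the symmetric law $\mathrm b_s\boxplus\mathrm b_t$ has support $\{|s-t|\le|x|\le s+t\}$, and for real $x$,
$$U_{\mathrm b_s\boxplus\mathrm b_t}(x)=\frac1{2\pi}\int_0^\pi\log\big|s^2+t^2+2st\cos\theta-x^2\big|\,d\theta.$$
This equals $\frac12\log(st)$ on the support. On the median interval $\{|x|\le|s-t|\}$ it is largest at $0$, where it equals $\log\max(s,t)$. Therefore
$$\Gamma_{\mathrm b_s\boxplus\mathrm b_t}(p)=\begin{cases}\frac12\log(st),&p\ne\frac12,\\ \log\max(s,t),&p=\frac12.\end{cases}\tag{3.5}$$

**Step 2: Equalizing the radii.** If the $r_i$ are not all equal, choose $r_i>r>r_j$ and replace this pair by $(r,\ r_ir_j/r)$. This preserves the product and lowers the maximum. By (3.5) and Theorem 1.2, the profile of the full convolution does not increase. After at most $n-1$ replacements we obtain
$$\tau\succeq\mathrm b_r^{\boxplus n}.$$
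In view of (1.2) and (1.3), it remains to check that
$$\Sigma(\mathrm b^{\boxplus n})=\kappa_n,\qquad \inf_zU_{\mathrm b^{\boxplus n}}(z)=\kappa'_n.$$

**Step 3: The constants.** For $n=2$, use (3.5). For $n\ge3$, put $q=n-1$. Equations (3.1) and (3.3), with $\mu_s=\mathrm b$ and $\nu=\delta_0$, give
$$z=\omega+\frac q\omega,\qquad L_{\mathrm b^{\boxplus n}}(z)=\log\omega-\frac{n-2}2\log(1-\omega^{-2}).$$
Here $\omega$ ranges over $\{\omega\in\mathbb C^+:|\omega|>\sqrt q\}$. Thus
$$U_{\mathrm b^{\boxplus n}}(z)\ge(n-1)\log|\omega|-\frac{n-2}2\log(1+|\omega|^2)\ge\kappa'_n,$$
with equality in the limit $\omega\to i\sqrt q$.

The boundary values show that $\mathrm b^{\boxplus n}$ is supported on $[-2\sqrt q,2\sqrt q]$. At $x=2\sqrt q\cos\theta$, with $0\le\theta\le\pi$, their real and imaginary parts give
$$U_{\mathrm b^{\boxplus n}}(x)=\frac12\log q+\frac{n-2}2\sum_{k\ge1}\frac{\cos2k\theta}{kq^k},\qquad \pi\,\mathrm b^{\boxplus n}((x,\infty))=\theta-\frac{n-2}2\sum_{k\ge1}\frac{\sin2k\theta}{kq^k}.$$
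By orthogonality of the cosines,
$$\Sigma(\mathrm b^{\boxplus n})=\frac12\log q-\frac{(n-2)^2}4\sum_{k\ge1}\frac1{kq^{2k}}=\kappa_n.\qquad\square$$

## 4. A proof of Theorem 1.4

For $n\ge2$, Proposition 3.1 asks for positivity only on the smaller set $W_n(\mu_s)$. We exploit this by deforming all $n$ summands at once toward a Rademacher law, in the spirit of Stam's argument [16]. The deformation $x\mapsto\operatorname{sgn}(x)\sqrt{x^2+u}$, and the integral representation of $\Gamma$ used below, also appear in [12, Section 2.4].

Fix $n\ge2$, and let $\mu\in\mathcal P_c$ be symmetric with $\Gamma(\mu)>-\infty$. By Theorem A.1, we have $K_\mu(z)=\int(z-x)^{-1}d\rho(x)$ for a symmetric positive measure $\rho\neq0$. Put
$$k_\mu(t)=\int\frac{d\rho(x)}{t+x^2},\qquad t>0.$$
Evaluating $G_\mu$ at $i\sqrt t$ gives
$$\int\frac{t}{t+x^2}\,d\mu(x)=\frac1{1+k_\mu(t)}.\tag{4.1}$$
Since $\mu(\{0\})=0$, the function $k_\mu$ decreases strictly from $\infty$ to $0$. By its definition, $t\,k_\mu(t)$ is non-decreasing.

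We introduce the auxiliary functional
$$A(\mu)=\frac12\min_{t>0}\Big\{n\int\log(t+x^2)\,d\mu(x)-(n-1)\log t\Big\}.$$
By (4.1), the expression in braces has derivative
$$\frac1t\cdot\frac{1-(n-1)k_\mu(t)}{1+k_\mu(t)}.\tag{4.2}$$
The minimum is thus attained at the unique point $t_*(\mu)$ where $k_\mu=1/(n-1)$. Under dilation, $A(D_r\mu)=A(\mu)+\log r$ and $t_*(D_r\mu)=r^2t_*(\mu)$.

**Proposition 4.1.** *We have $\mu^{\boxplus n}\succeq\mathrm b_R^{\boxplus n}$, where $\log R=A(\mu)-A(\mathrm b)$.*

*Proof.* **Step 1: The deformation.** Let $X$ have law $\mu$. For $u>0$, let $\mu^{(u)}$ be the law of $\operatorname{sgn}(X)\sqrt{X^2+u}$, and put $a(u)=A(\mu^{(u)})$. The number $t_*(\mu^{(u)})$ solves
$$\int\frac{t}{t+u+x^2}\,d\mu(x)=\frac{n-1}n.$$
The left-hand side has positive $t$-derivative, so the solution is smooth in $u$. Differentiating at the minimizer gives
$$a'(u)=\frac{n-1}{2\,t_*(\mu^{(u)})}>0.$$

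Let $\hat\mu_u$ be the law of $X_u=e^{-a(u)}\operatorname{sgn}(X)\sqrt{X^2+u}$, and put $\lambda_u=t_*(\hat\mu_u)/(n-1)$. Then
$$\partial_uX_u=a'(u)\Big(\frac{\lambda_u}{X_u}-X_u\Big).$$
For a symmetric law supported away from zero, the integrals of $\frac1{x(w-x)}$ and $\frac x{w-x}$ equal $G(w)/w$ and $G(w)K(w)$ respectively. Consequently,
$$\partial_uL_{\hat\mu_u}(w)=a'(u)\,G_{\hat\mu_u}(w)\Big(K_{\hat\mu_u}(w)-\frac{\lambda_u}w\Big).\tag{4.3}$$

**Step 2: The sign of the generator.** In this step, $\rho$, $k$ and $t_*$ refer to $\hat\mu_u$. Let $w\in W_n(\hat\mu_u)$. Then
$$\frac1{n-1}>\int\frac{d\rho(x)}{|w-x|^2}=\int\frac12\Big(\frac1{|w-x|^2}+\frac1{|w+x|^2}\Big)d\rho(x)\ge k(|w|^2),$$
by the definition of $W_n$, the symmetry of $\rho$ and convexity. Hence $|w|^2>t_*$. Since $t\,k(t)$ is non-decreasing,
$$\int\frac{d\rho(x)}{|w-x|^2}\ge k(|w|^2)\ge\frac{t_*k(t_*)}{|w|^2}=\frac{\lambda_u}{|w|^2}.$$
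This says that $\Im\big(K_{\hat\mu_u}(w)-\lambda_u/w\big)\le0$ on $W_n(\hat\mu_u)$.

The smoothness and boundedness assumptions of Proposition 3.1 hold for $u$ in any compact subinterval of $(0,\infty)$. Applying it to (4.3), with time reversed and $\nu=\delta_0$, we obtain
$$\hat\mu_u^{\boxplus n}\succeq\hat\mu_{u'}^{\boxplus n},\qquad 0<u<u'.\tag{4.4}$$

**Step 3: The endpoints.** Exchanging the infima over $u$ and $t$ shows that $a(u)\downarrow A(\mu)$ as $u\downarrow0$. Thus $\hat\mu_u\Rightarrow D_{e^{-A(\mu)}}\mu$.

If $X^2\le C$, the definition of $A$ gives
$$A(\mathrm b)+\tfrac12\log u\le a(u)\le A(\mathrm b)+\tfrac12\log(u+C).$$
Thus $\hat\mu_{u'}\Rightarrow D_{e^{-A(\mathrm b)}}\mathrm b$ as $u'\to\infty$. The supports stay bounded in both limits. Apply Lemma 2.2 to (4.4), and dilate by $e^{A(\mu)}$. $\square$

We next compare $A$ with the entropy in the Boolean central limit theorem.

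**Lemma 4.2.** *We have $A(\mu)-A(\mathrm b)\ge\gamma_\mu(n)>-\infty$.*

*Proof.* Write $k=k_\mu$. The function associated with $\mu^{\uplus s}$ is $sk$. Integrating (4.1) for this law gives, for $s,T>0$,
$$2\Gamma(\mu^{\uplus s})=\int\log(T+x^2)\,d\mu^{\uplus s}(x)-\int_0^T\frac1{1+sk(t)}\,\frac{dt}t.\tag{4.5}$$
The last integral is finite for $s=1$, and hence for every $s>0$. For $T>t_*(\mu)$, formula (4.2) gives
$$2A(\mu)=n\int\log(T+x^2)\,d\mu(x)-(n-1)\log T-\int_0^T\frac{(1-(n-1)k(t))_+}{1+k(t)}\,\frac{dt}t.$$
Subtract (4.5) with $s=n$, and let $T\to\infty$. We get
$$2\big(A(\mu)-\Gamma(\mu^{\uplus n})\big)=\int_0^\infty g(k(t))\,\frac{dt}t,\qquad g(y)=\frac1{1+ny}-\frac{(1-(n-1)y)_+}{1+y}.$$

The function $g$ is nonnegative, because $(1+ny)(1-(n-1)y)=1+y-n(n-1)y^2$. The monotonicity of $t\,k(t)$ means that $1/t\ge-k'(t)/k(t)$. Changing variables,
$$\int_0^\infty g(k(t))\,\frac{dt}t\ge\int_0^\infty g(y)\,\frac{dy}y.$$
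Equality holds for $\mathrm b$, since $k_{\mathrm b}(t)=1/t$. Therefore
$$A(\mu)-\Gamma(\mu^{\uplus n})\ge A(\mathrm b)-\Gamma(\mathrm b^{\uplus n})=A(\mathrm b)-\tfrac12\log n,$$
which is the claim. $\square$

*Proof of Theorem 1.4.* By Lemma 4.2, the radius $R$ in Proposition 4.1 is at least $r=e^{\gamma_\mu(n)}$. Hence $\mu^{\boxplus n}\succeq\mathrm b_R^{\boxplus n}\succeq\mathrm b_r^{\boxplus n}$. Together with (1.2), this proves (a).

For (b), apply (a) to $\mu^{\uplus1/n}$. This law is symmetric and compactly supported, and its Boolean entropy is finite by (4.5). We obtain
$$(\mu^{\uplus1/n})^{\boxplus n}\succeq\big(\mathrm b_{\sqrt{v/n}}\big)^{\boxplus n},\qquad v=e^{2\Gamma(\mu)}.$$
On each side the laws are centered, with variance independent of $n$. The left-hand side converges to $\mathbb B(\mu)$ by Theorem A.3. The right-hand side converges to $\sigma_v$ by the free central limit theorem. Lemma 2.2 gives $\mathbb B(\mu)\succeq\sigma_v$.

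On its support, the semicircle law has potential $U_{\sigma_v}(x)=\frac12\log v-\frac12+\frac{x^2}{4v}$. The two numerical bounds now follow from (1.2) and (1.3). Finally, $\gamma_{\mathrm b_r}(n)=\log r$ and $\mathbb B(\mathrm b_r)=\sigma_{r^2}$, which proves sharpness. $\square$

## Appendix A. Transforms and subordination

We state the quoted results in the form used above.

**Theorem A.1** ([15]). *The self-energies of laws $\mu\in\mathcal P_c$ are exactly the functions*
$$K_\mu(z)=m+\int\frac{d\rho(x)}{z-x},$$
*where $m\in\mathbb R$ and $\rho$ is a finite positive measure of compact support. Here $m$ is the mean of $\mu$ and $\rho(\mathbb R)$ is its variance. If $\mu$ is symmetric, so is $\rho$. Moreover, $K_{\mu\uplus\nu}=K_\mu+K_\nu$, and $K_{\mu^{\uplus s}}=sK_\mu$ defines $\mu^{\uplus s}$ for every $s>0$.*

In particular, $\Im K_\mu\le0$ on $\mathbb C^+$, and $|K_\mu(z)|\le|m|+\rho(\mathbb R)/\Im z$.

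**Theorem A.2** ([18, 5, 2]). *Let $\mu_1,\dots,\mu_m\in\mathcal P_c$ and $\tau=\mu_1\boxplus\cdots\boxplus\mu_m$. There are analytic maps $\omega_j:\mathbb C^+\to\mathbb C^+$, with $\omega_j(iy)/iy\to1$ as $y\to\infty$, such that*
$$F_{\mu_j}\circ\omega_j=F_\tau,\qquad \sum_{j=1}^m\omega_j(z)=z+(m-1)F_\tau(z).$$

The case of $m$ summands follows from that of two by composition. Equal summands have equal subordination functions, since each $F_{\mu_j}$ is injective near infinity.

**Theorem A.3** ([3]). *If $\nu_n^{\uplus n}$ converges weakly to $\mu$, then $\nu_n^{\boxplus n}$ converges weakly to $\mathbb B(\mu)$.*

If $\mu\in\mathcal P_c$, then $\mathbb B(\mu)\in\mathcal P_c$, because its free cumulants grow at most exponentially.
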